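# The Exact Joint Range of Quantile-weighted Survival Impact Indices for Independent Covariates

Claude

*Autonomous unpublished manuscript*

## Summary

The survival impact index (SII) of Li et al. (2016) scores covariates one at a time, yet all the scores refer to a single failure time. We ask which vectors of scores one failure time can produce. For independent continuous covariates, with thresholds weighted uniformly on the quantile scale, we determine this set exactly. The result holds in every dimension and under any cap on the failure probability, and it assumes no regression model or monotone effects. In this setting the maximum of the $k$th largest index is the Poisson probability $e^{-k}k^k/k!$. The squared indices sum to less than $1/(2\pi)$, and this constant is optimal. These bounds identify the largest population signal that a screening list of given length can be forced to omit. The main tool is a one-sided contraction inequality for exponential variables. For Gaussian copula covariates and bounded weights we obtain an asymptotically sharp counterpart.

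**Keywords:** Survival distribution; Model-free screening; Contraction inequality; Sparsity; Sums of exponential variables

## 1. Introduction

This paper concerns a constraint on marginal screening that is present before any data are collected. A screening procedure ranks many markers by their association with an outcome and retains a short list (Fan and Lv, 2008). The outcome cannot be strongly associated with each of many unrelated markers. Whether a short list can suffice depends on how tight this constraint is.

We study the question for the survival impact index of Li et al. (2016), which averages the absolute difference between the survival function in the stratum $X_j>x$ and the overall survival function. Those authors derived limit distributions for its Kaplan–Meier estimator, a sure screening property, and a bound on the number of retained markers whose index is zero. Hong et al. (2018) developed a related screener that also compares covariate strata. This work does not determine how many markers can have an index of a given positive size.

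For other screeners, the number of sizeable marginal signals has been bounded in order of magnitude, typically through the largest eigenvalue of a covariance matrix (Fan and Song, 2010; Zhao and Li, 2012; He et al., 2013). The closest sharp results we know concern Boolean functions. The squared covariances of an event with independent random signs sum to at most $1/(2\pi)+o(1)$ when all of them are small (Khot et al., 2007; see Yu, 2026, for a sharp refinement). Some smallness condition is necessary there, and a binary covariate cannot have a non-monotone effect. To our knowledge, the joint range has not been determined for SII or for any other omnibus survival screener.

We determine it for independent covariates and the quantile weight. Two features of SII make this difficult. First, the absolute value rewards effects that change direction any number of times. Secondly, the strata are one-sided, which leads to skewed exponential scores. The classical contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) removes nonlinear functions by using symmetry, so it does not apply. We prove a substitute that loses no constant.

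Section 2 gives the joint range and the contraction inequality. Section 3 draws the consequences for screening and treats dependent covariates and other weights. Section 4 revisits the lung cancer example of Li et al. (2016), and Section 5 discusses open questions. Proofs are in the Appendix.

## 2. Joint range of the survival impact index

Let $T$ be a failure time with survival function $S$, and let $\mathbf X=(X_1,\ldots,X_p)^T$ be a covariate vector. Write $F_j$ for the distribution function of $X_j$ and $S_j=1-F_j$. Fix any probability measure $\nu$ on a time window $[t_1,t_2]$, where $0<t_1\le t_2<\infty$. The quantile-weighted SII is

$$
\xi_j=\iint |S(t\mid X_j>x)-S(t)|\,dF_j(x)\,\nu(dt). \tag{1}
$$

This is the index of Li et al. (2016) with a weight that is uniform in $x$ once $X_j$ is put on the quantile scale. It is unchanged by strictly increasing transformations of $X_j$. As a population quantity, it does not involve the censoring distribution.

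Put $\xi=(\xi_1,\ldots,\xi_p)^T$, with ordered entries $\xi_{(1)}\ge\cdots\ge\xi_{(p)}$. For a fixed $s\in(0,1]$ we use the following conditions.

- **(A1)** Each $F_j$ is continuous, and $P(T\le t_2)\le s$.
- **(A2)** $X_1,\ldots,X_p$ are mutually independent.

With $s=1$, the failure time is unrestricted. A small $s$ describes a study in which few subjects fail by the end of the window.

Under these conditions, the variables $V_j=-\log S_j(X_j)$ are independent standard exponentials. For $a\in[0,\infty)^p$, define

$$
L_a=\sum_{j=1}^p a_j(V_j-1),\qquad h_s(a)=\min_{c\ge0}\{cs+E(L_a-c)_+\},
$$

where $z_+=\max(z,0)$. For $a\ne0$, the expression in braces has derivative $s-P(L_a>c)$. It is therefore minimized at $c_s(a)=\min\{c\ge0:P(L_a>c)\le s\}$, and

$$
h_s(a)=E[L_a\,I\{L_a>c_s(a)\}]. \tag{2}
$$

In particular, $h_1(a)=E|L_a|/2$.

**Theorem 1** (Joint range). *Fix $\nu$, $s$ and a distribution of $\mathbf X$ with independent continuous coordinates. Let the conditional distribution of $T$ given $\mathbf X$ vary subject to $P(T\le t_2)\le s$. The set of attainable vectors $\xi$ is exactly*

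$$
\mathcal R_p(s)=\{z\in[0,\infty)^p:\ a^Tz\le h_s(a)\ \text{ for all } a\in[0,\infty)^p\}.
$$

Thus the range is compact and convex, and it depends on neither $\nu$ nor the marginal distributions of the covariates. Equality in direction $a\neq 0$ holds when subjects with $L_a>c_s(a)$ fail before the window and all others survive it. Crossing survival curves, non-monotone effects and interactions cannot improve on this threshold model.

The bounds are also approached within proportional hazards models. To see this, take the hazard $\exp\{\beta(L_a-c)\}$ with $c>c_s(a)$, let $\beta\to\infty$, and then let $c\downarrow c_s(a)$.

Several extremes of the range have closed forms. Let $\Gamma_k$ be a gamma variable with shape $k$ and scale one, and set

$$
q_k(s)=\min\{q\ge k:P(\Gamma_k>q)\le s\},\qquad b_k(s)=\frac{e^{-q_k(s)}q_k(s)^k}{k!},\qquad b_k=b_k(1)=\frac{e^{-k}k^k}{k!}.
$$

**Theorem 2** (Sharp bounds). *Assume (A1) and (A2).*

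*a. For $1\le k\le p$, we have $\xi_{(k)}\le k^{-1}\sum_{i\le k}\xi_{(i)}\le b_k(s)$. Some admissible distribution has $k$ indices equal to $b_k(s)$.*

*b. We have $\sum_j\xi_j^2\le p\,b_p^2<1/(2\pi)$. The first bound is attained when $s=1$, and $p\,b_p^2\to1/(2\pi)$ as $p\to\infty$.*

*c. If $s\le e^{-2}$, the maximum of $\sum_j\xi_j^2$ is $\{s\log(1/s)\}^2$ for every $p$.*

Parts (b) and (c) have opposite extremizers. When failures are unrestricted, the total squared impact is greatest if all covariates contribute equally. When failures are rare, it is greatest if one covariate determines the outcome.

Both theorems rest on the next result. Let $V$ be standard exponential, and let $\mathcal G$ be the class of functions on $[0,\infty)$ with $|g(y)-g(y')|\le|y-y'|$ and $Eg(V)=0$.

**Theorem 3** (One-sided contraction). *Let $V_1,\ldots,V_p$ be independent standard exponentials. For all $g_1,\ldots,g_p\in\mathcal G$, $a\in[0,\infty)^p$ and $c\ge0$,*

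$$
E\Big\{\sum_j a_jg_j(V_j)-c\Big\}_+\le E(L_a-c)_+ .
$$

The restriction on $c$ cannot be dropped. With $p=a_1=1$, $g_1(y)=1-y$ and $c=-1$, the two sides are $1+e^{-2}$ and $1$. The comparison is therefore not a convex ordering, and it cannot be obtained by replacing each $g_j(V_j)$ with $V_j-1$ in turn.

Combined with Lemma 4 of the Appendix, Theorem 3 also gives

$$
E\Big|\sum_j a_j(V_j-1)\Big|\le2\sqrt p\,b_p<\sqrt{2/\pi}
$$

for every real unit vector $a$. This is the first-moment case of a conjecture of Brazitikos et al. (2026, Remark 4), with the best constant in each dimension.

## 3. Variable screening

Theorem 2 limits the number of signals without a sparsity assumption.

**Corollary 1** (Number of signals). *Assume (A1) and (A2), and let $\theta>0$. The largest possible number of indices with $\xi_j\ge\theta$ is $\max\{k\le p:b_k(s)\ge\theta\}$, read as zero if there is no such $k$. This number is less than $1/(2\pi\theta^2)$.*

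For sure screening, Li et al. (2016) require every nonzero index to exceed $c_0n^{-\alpha}$, where $n$ is the sample size and $\alpha<1/2$. In our setting, this requirement alone forces the number of nonzero indices below $n^{2\alpha}/(2\pi c_0^2)$. That is of smaller order than the customary list length $n/\log n$.

**Corollary 2** (Cost of a short list). *Assume (A1) and (A2), and let $1\le d<p$. For any estimates $\hat\xi_j$, put $\Delta=\max_j|\hat\xi_j-\xi_j|$. The $d$ covariates with the largest estimates include every $j$ with*

$$
\xi_j>b_{d+1}(s)+2\Delta.
$$

*There is an admissible distribution under which every list of length $d$ omits a covariate with index $b_{d+1}(s)$.*

The term $2\Delta$ is estimation error, which Li et al. (2016, Theorem 2) bound for a fixed weight under a positivity condition. The term $b_{d+1}(s)<\{2\pi(d+1)\}^{-1/2}$ is due to the list length, and no sample size removes it. Restricting the integral (1) to a region where positivity holds only lowers the indices, so our upper bounds apply to the restricted index as well.

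We next relax independence. Suppose the covariates can be split into $m$ classes, with mutual independence inside each class. This covers independent blocks of size at most $m$ with arbitrary dependence within blocks. One class contains at least $\lceil k/m\rceil$ of the $k$ leading covariates, so $\xi_{(k)}\le b_{\lceil k/m\rceil}(s)$. Repeating each of $\lceil k/m\rceil$ independent covariates $m$ times shows that this is sharp.

For more diffuse dependence we use the following condition.

- **(A3)** The normal scores $Z_j=\Phi^{-1}\{F_j(X_j)\}$ are jointly normal. Their correlation matrix $\Sigma$, possibly singular, has largest eigenvalue $\lambda$.

We also allow other weights. For a bounded probability density $w$ on $(0,1)$, let $\xi_j^w$ be the index (1) with $dF_j(x)$ replaced by $w\{S_j(x)\}dF_j(x)$. Put

$$
A_w(y)=\int_0^yw(e^{-z})\,dz,\qquad \sigma_w^2=\operatorname{var}A_w(V).
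$$

The quantile weight corresponds to $w=1$ and $\sigma_w=1$.

**Theorem 4.** *Assume (A1) and (A3).*

*a. We have $\sum_j(\xi_j^w)^2\le\lambda\sigma_w^2/4$.*

*b. For every $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon$ and $w$, such that*

$$
\xi_{(k)}^w\le(1+\varepsilon)\,\sigma_w\sqrt{\frac{\lambda}{2\pi k}}\qquad\text{whenever } \lambda/\delta\le k\le p.
$$

*The constant $(2\pi)^{-1/2}$ cannot be reduced for any fixed $w$ and any fixed integer $\lambda\ge1$.*

Part (a) is an eigenvalue bound of the familiar kind. Its variance step is known; see Guo and Zhang (2022). Part (b) shows that the constant of Theorem 2 persists asymptotically, with $k/\lambda$ acting as the effective number of independent covariates.

## 4. Example: Lung Cancer

Table 1 evaluates the bounds of Theorem 2 for $s=1$.

**Table 1.** Sharp bounds for independent covariates

| $k$ | 1 | 2 | 3 | 5 | 10 | 73 | limit |
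|---|---|---|---|---|---|---|---|
| Maximum of $\xi_{(k)}$ | 0.3679 | 0.2707 | 0.2240 | 0.1755 | 0.1251 | 0.0466 | 0 |
| Maximum of $\sum_j\xi_j^2$ when $p=k$ | 0.1353 | 0.1465 | 0.1506 | 0.1539 | 0.1565 | 0.1588 | 0.1592 |

Li et al. (2016) retained 72 of 22283 genes measured on 437 patients. If the genes were independent, the best list of that length would omit no quantile-weighted index above 0.047, whatever the failure mechanism. Gene expressions are correlated, so this figure is only a benchmark.

The bound $\xi_j\le1/e$ involves a single continuous covariate and needs no independence. The nine largest estimates reported in that study lie between 0.412 and 0.463, so none can be a population value of (1). There is no contradiction: they are estimates, and the weight specified in that paper's simulations is uniform over the observed range. The comparison does show that values so large must reflect the weight or sampling error. We have not reanalyzed the data.

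## 5. Discussion

For independent continuous covariates, the quantile-weighted indices of all failure mechanisms fill one explicit convex set. This gives SII an absolute scale, on which $1/e$ is the largest single impact and $b_k$ is the largest impact that $k$ covariates can share.

Two questions remain open. First, Theorem 1 caps the failure probability but does not prescribe the whole marginal survival curve. With that curve fixed, our bounds remain valid but need not be attained. Secondly, we do not know whether $\sum_j\xi_j^2\le\lambda/(2\pi)$ holds under every Gaussian copula.

## Appendix

We begin with a dual form of the index. For an event $B$, let $K_j(y)=\operatorname{cov}\{I_B,I(V_j>y)\}$, so that $|K_j(y)|\le e^{-y}$. By Fubini's theorem, every Lipschitz function $g$ satisfies

$$
\operatorname{cov}\{I_B,g(V_j)\}=\int_0^\infty g'(y)K_j(y)\,dy.
$$

Let $\mathcal G_w$ consist of the Lipschitz functions with $Eg(V)=0$ and $|g'(y)|\le w(e^{-y})$ almost everywhere. Thus $\mathcal G_1=\mathcal G$. Choosing $g'(y)=w(e^{-y})\operatorname{sgn}K_j(y)$ shows that

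$$
\eta_j^w(B):=\int_0^\infty|K_j(y)|\,w(e^{-y})\,dy=\max_{g\in\mathcal G_w}E\{I_B\,g(V_j)\}. \tag{3}
$$

If $S_j(x)=e^{-y}$, the events $\{X_j>x\}$ and $\{V_j>y\}$ agree almost surely. For $B=\{T\le t\}$ we then have $|S(t\mid X_j>x)-S(t)|=e^y|K_j(y)|$. Under $dF_j(x)$, the variable $y$ has density $e^{-y}$. Hence

$$
\xi_j^w=\int\eta_j^w(\{T\le t\})\,\nu(dt). \tag{4}
$$

The proof of Theorem 3 has two steps. Lemma 1 reduces each $g_j$ to $\pm(y-1)$. Lemmas 2 and 3 then allow all negative signs to be reversed at once. One-variable extremal results of the type in Lemma 1 go back to Bobkov and Houdré (1996); we include a direct proof.

**Lemma 1.** *If $\psi$ is convex and Lipschitz on $\mathbb R$ and $g\in\mathcal G$, then*

$$
E\psi\{g(V)\}\le\max\{E\psi(V-1),\,E\psi(1-V)\}.
$$

*Proof.* On $(0,1)$, put $G(u)=g(-\log u)$. Then $\int G=0$ and $|G'(u)|\le1/u$. Let $v(u)$ be the right derivative of $\psi$ at $G(u)$, and define

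$$
\bar v=\int_0^1v,\qquad M(u)=\int_0^u(v-\bar v).
$$

The function $M$ is Lipschitz and vanishes at 0 and 1. Since $G$ grows at most logarithmically at 0, integration by parts gives

$$
\int_0^1vG=-\int_0^1MG'\le\int_0^1\frac{|M(u)|}{u}\,du.
$$

The set $\{M\ne0\}$ is a countable union of disjoint open intervals. On one such interval $(\alpha,\beta)$, let $\tau$ be the sign of $M$ and define

$$
Y(u)=\tau\Big(-\log\frac{u-\alpha}{\beta-\alpha}-1\Big).
$$

Set $Y=0$ where $M=0$. We have $\int_\alpha^\beta Y=0$ and $M(\alpha)=M(\beta)=0$. Another integration by parts yields

$$
\int_\alpha^\beta vY=\int_\alpha^\beta M'Y=\int_\alpha^\beta\frac{|M(u)|}{u-\alpha}\,du\ge\int_\alpha^\beta\frac{|M(u)|}{u}\,du.
$$

As $Y$ is integrable and $v$ is bounded, we may sum over the intervals to obtain $\int vY\ge\int vG$. Convexity gives $\psi(Y)\ge\psi(G)+v(Y-G)$, so $\int\psi(Y)\ge\int\psi(G)=E\psi\{g(V)\}$.

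Under Lebesgue measure, the distribution of $Y$ is a mixture of those of $V-1$, $1-V$ and $0$. Since $\psi(0)\le E\psi(V-1)$ by Jensen's inequality, the result follows. ∎

**Lemma 2.** *Let $f$ be the density of $\sum_{j\le k}a_jV_j$, where the $V_j$ are independent standard exponentials and all $a_j>0$. Then $f'/f$ is nonincreasing and convex on $(0,\infty)$.*

*Proof.* On $(0,\infty)$, $f$ is positive and agrees with an entire function having a zero of order $k-1$ at the origin. Convolution preserves log-concavity, so $f'/f$ is nonincreasing.

We prove convexity by induction. For $k=1$, $f'/f$ is constant. Suppose the claim holds for a density $f_0$ with $k$ summands, and add an exponential with rate $\mu$. The new density is

$$
f(x)=\mu e^{-\mu x}Q(x),\qquad Q(x)=\int_0^xe^{\mu y}f_0(y)\,dy.
$$

Put $r=Q'/Q=\mu+f'/f$, so that $r>0$ and $r'\le0$. The function $\ell=Q''/Q'=\mu+f_0'/f_0$ is convex by hypothesis, and $\ell=r+r'/r$. Differentiating twice,

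$$
\ell''=r''+\frac{r'''}{r}-\frac{3r'r''}{r^2}+\frac{2(r')^3}{r^3}.
$$

Consequently

$$
(Qr^{-3}r'')'=Qr^{-3}\Big\{r'''+\Big(r-\frac{3r'}{r}\Big)r''\Big\}=Qr^{-3}\Big\{r\ell''-\frac{2(r')^3}{r^2}\Big\}\ge0.
$$

Near the origin, $r(x)$ equals $k/x$ plus an analytic function, so $r''(x)>0$ for small $x>0$. It follows that $r''>0$ on $(0,\infty)$. ∎

For an integrable variable $Y$ and $r\ge0$, let $D_Y(r)=P(Y>r)-P(Y<-r)$. Then $\int_0^\infty D_Y=EY$. We write $Y\in\mathcal C$ if $EY\le0$ and there is $r_Y\in[0,\infty)$ such that $D_Y$ is negative and nondecreasing on $[0,r_Y)$ and nonnegative on $[r_Y,\infty)$.

**Lemma 3.** *(i) For $a\in[0,\infty)^p$ and $c\ge0$, we have $L_a-c\in\mathcal C$. (ii) If $Y_1,Y_2\in\mathcal C$ are independent, then $E|Y_1-Y_2|\le E|Y_1+Y_2|$.*

*Proof.* (i) Let $Y=L_a-c$. If $a=0$, then $D_Y(r)=-I(r<c)$ and the claim is clear.

Otherwise, let $f$ be the density of $\sum a_jV_j$ and put $x=c+\sum a_j$. The function $D_Y$ is absolutely continuous, with derivative $f(x-r)-f(x+r)$. On $[0,x)$, define

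$$
\rho(r)=\log f(x+r)-\log f(x-r).
$$

Then $\rho(0)=0$, and Lemma 2 gives

$$
\rho''(r)=(\log f)''(x+r)-(\log f)''(x-r)\ge0.
$$

So for some $r_0\in[0,x]$, $\rho$ is nonpositive before $r_0$ and nonnegative after it. Also $f(x-r)=0$ for $r>x$. Thus $D_Y$ is nondecreasing on $[0,r_0]$ and nonincreasing on $[r_0,\infty)$. It tends to zero at infinity, so it is nonnegative on the latter interval. This proves (i).

(ii) Let $d_r(y)=I(y>r)-I(y<-r)$. We use the elementary identity

$$
|y+z|-|y-z|=2\int_0^\infty d_r(y)\,d_r(z)\,dr,
$$

which Buja et al. (1994) applied to identically distributed variables. Writing $D_i=D_{Y_i}$ and $r_i=r_{Y_i}$, independence gives

$$
E|Y_1+Y_2|-E|Y_1-Y_2|=2\int_0^\infty D_1D_2 .
$$

By symmetry we may suppose $r_1\le r_2$. Put $\kappa=\min\{D_2(r_1),0\}$. On $[0,r_1)$ we have $D_1<0$ and $D_2\le\kappa$. On $[r_1,\infty)$ we have $D_1\ge0$ and $D_2\ge\kappa$. Hence $D_1(D_2-\kappa)\ge0$ everywhere, and $\int D_1D_2\ge\kappa\,EY_1\ge0$. ∎

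### Proof of Theorem 3

Apply Lemma 1 for $j=1,\ldots,p$ in turn, with $\psi(z)=E(a_jz+R-c)_+$, where $R$ is the sum of the other current terms. This bounds the left side by $E\{\sum_j\tau_ja_j(V_j-1)-c\}_+$ for some signs $\tau_j$. Put

$$
Y_1=\sum_{\tau_j=1}a_j(V_j-1)-c,\qquad Y_2=\sum_{\tau_j=-1}a_j(V_j-1).
$$

These variables are independent and belong to $\mathcal C$ by Lemma 3(i). Since $EY_2=0$ and $2z_+=|z|+z$, Lemma 3(ii) gives

$$
E(Y_1-Y_2)_+\le E(Y_1+Y_2)_+=E(L_a-c)_+ .\qquad∎
$$

### Proof of Theorem 1

Fix $t\in[t_1,t_2]$, let $B=\{T\le t\}$, and take maximizers $g_j$ in (3) with $w=1$. For $a\in[0,\infty)^p$ and $c\ge0$, Theorem 3 gives

$$
\sum_ja_j\eta_j^1(B)=E\Big\{I_B\sum_ja_jg_j(V_j)\Big\}\le cP(B)+E\Big\{\sum_ja_jg_j(V_j)-c\Big\}_+\le cs+E(L_a-c)_+ .
$$

Minimizing over $c$ and using (4), we obtain $\xi\in\mathcal R_p(s)$.

For the converse, let $\mathcal K$ be the set of random variables $m=m(V_1,\ldots,V_p)$ such that

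$$
0\le m\le1,\qquad Em\le s,\qquad \operatorname{cov}\{m,I(V_j>y)\}\ge0\ \text{ for all } j,y.
$$

Fix $m\in\mathcal K$. Given $\mathbf X$, let $T$ be uniform on $(0,t_1)$ with probability $m$ and uniform on $(t_2,t_2+1)$ otherwise. Then $P(T\le t\mid\mathbf X)=m$ throughout the window. By (3) and (4), $\xi_j=E\{m(V_j-1)\}$. Let $\mathcal Z$ be the set of vectors obtained in this way. It has three properties.

1. It is compact and convex. Indeed, $\mathcal K$ is bounded, closed and convex in $L^2$, hence weakly compact, and the map $m\mapsto\xi$ is linear and continuous.
2. It is closed under setting a coordinate to zero. Replacing $m$ by $E(m\mid V_i,\,i\ne j)$ removes the covariances for coordinate $j$ and preserves all the others.
3. For $a\in[0,\infty)^p$, we have $\max_{z\in\mathcal Z}a^Tz\ge h_s(a)$. This is trivial for $a=0$. Otherwise take $m=I\{L_a>c_s(a)\}$ and use (2). This $m$ lies in $\mathcal K$ because $E(m\mid V_j)$ is nondecreasing in $V_j$.

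Suppose $z^*\in[0,\infty)^p$ is not in $\mathcal Z$. By property 1, some $u\in\mathbb R^p$ satisfies $u^Tz^*>\max_{z\in\mathcal Z}u^Tz$. Let $a_j=(u_j)_+$. Properties 2 and 3 give

$$
a^Tz^*\ge u^Tz^*>\max_{z\in\mathcal Z}u^Tz\ge\max_{z\in\mathcal Z}a^Tz\ge h_s(a).
$$

Hence $z^*\notin\mathcal R_p(s)$, which proves $\mathcal R_p(s)\subset\mathcal Z$. ∎

### Proof of Theorem 2

We need one further lemma. Its method, which varies two coefficients and locates the mode of an enlarged sum, follows Bock et al. (1987) and Roosta-Khorasani and Székely (2015). Brazitikos et al. (2026) use the same differentiation identities on the sphere.

**Lemma 4.** *Over unit vectors $a\in[0,\infty)^p$, the maximum of $\Psi(a)=E(L_a-c)_+$ is $\sqrt p\,b_p$ if $c=0$ and $e^{-1-c}$ if $c\ge1$.*

*Proof.* Let $f_Y$ denote the density of a positive combination $Y$ of independent exponentials. If $V'$ is a further independent standard exponential and $\gamma>0$, the convolution formula gives, for $x>0$,

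$$
f_{Y+\gamma V'}(x)+\gamma f'_{Y+\gamma V'}(x)=f_Y(x),\qquad P(Y+\gamma V'>x)-P(Y>x)=\gamma f_{Y+\gamma V'}(x). \tag{5}
$$

We also use the size-bias identity $E\{V\chi(V)\}=E\chi(V+V')$ for bounded measurable $\chi$.

Consider a unit vector with at least two positive entries. Label it so that $a_1$ is the largest and $a_2$ the smallest positive entry. Put $N=\sum a_jV_j$ and $x=c+\sum a_j$. Let $\varphi$ be the density of $N^*=N+a_1V'+a_2V''$, where $V'$ and $V''$ are further independent standard exponentials.

Since $N$ has no atoms, $\Psi$ is continuously differentiable near $a$. By size-biasing and (5),

$$
\partial_1\Psi=E\{(V_1-1)I(N>x)\}=a_1f_{N+a_1V'}(x)=a_1\{\varphi(x)+a_2\varphi'(x)\}.
$$

The same holds with 1 and 2 interchanged. Therefore

$$
a_1^{-1}\partial_1\Psi-a_2^{-1}\partial_2\Psi=-(a_1-a_2)\varphi'(x). \tag{6}
$$

To find the sign of $\varphi'(x)$, write $N^*$ as a sum of independent exponentials with means $\gamma_i\in[a_2,a_1]$. Let $\varphi_i$ be the density of $N^*$ plus another independent exponential with mean $\gamma_i$. Size-biasing gives $z\varphi(z)=\sum_i\gamma_i\varphi_i(z)$. Differentiating and using (5),

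$$
\varphi(z)+z\varphi'(z)=\sum_i\{\varphi(z)-\varphi_i(z)\}.
$$

The density $\varphi$ is log-concave and vanishes at 0 and at infinity. So it has a stationary point $z>0$, and every such point is a global maximum. As $\varphi_i\le\max\varphi$, the numbers $\omega_i=1-\varphi_i(z)/\varphi(z)$ are nonnegative. By the last display they sum to one. Since $z=\sum_i\gamma_i(1-\omega_i)$,

$$
z-\sum_ja_j=a_1+a_2-\sum_i\gamma_i\omega_i\in[a_2,a_1]\subset(0,1).
$$

It follows that $\varphi'(x)>0$ when $c=0$ and $\varphi'(x)<0$ when $c\ge1$.

Let $c=0$. At a maximizer with at least two positive entries, the Lagrange condition makes the left side of (6) vanish, so $a_1=a_2$. Every maximizer therefore has $k$ equal positive entries for some $k\le p$. The identity

$$
E\{(\Gamma_k-k)I(\Gamma_k>q)\}=\frac{q^ke^{-q}}{(k-1)!}, \tag{7}
$$

verified by differentiation in $q$, shows that its value is $\sqrt k\,b_k$. The ratio of successive terms of this sequence is $e^{-1}(1+1/k)^{k+1/2}>1$. Hence $k=p$.

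Let $c\ge1$, and suppose a maximizer has two positive entries. Increase $a_1^2$ and decrease $a_2^2$ by the same small amount. They remain the largest and smallest positive entries, so (6) shows that $\Psi$ strictly increases along this path. This is a contradiction. The maximizer is thus a coordinate vector, with value $e^{-1-c}$. ∎

For part (a) of the theorem, let $a$ be the indicator vector of $k$ coordinates. Equations (2) and (7) give $h_s(a)=k\,b_k(s)$, and Theorem 1 gives the bound. The choice $m=I\{V_1+\cdots+V_k>q_k(s)\}$ makes the first $k$ indices equal to $b_k(s)$ by symmetry.

For (b) and (c), assume $\xi\ne0$ and take $a=\xi/\|\xi\|$. Theorem 1 gives $\|\xi\|\le cs+E(L_a-c)_+$ for every $c\ge0$.

With $c=0$, Lemma 4 yields $\|\xi\|\le\sqrt p\,b_p$. This sequence increases strictly to $(2\pi)^{-1/2}$ by Stirling's formula. Part (a) with $k=p$ and $s=1$ shows attainment.

If $s\le e^{-2}$, take $c=\log(1/s)-1\ge1$. Lemma 4 yields $\|\xi\|\le cs+s=s\log(1/s)$. This equals $b_1(s)$, so part (a) with $k=1$ shows attainment. ∎

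### Proofs of Corollaries 1 and 2

Corollary 1 follows directly from Theorem 2(a) and (b).

For Corollary 2, suppose $j$ is omitted. Each of the $d$ retained covariates has index at least $\xi_j-2\Delta$. Hence $\xi_j-2\Delta\le\xi_{(d+1)}\le b_{d+1}(s)$. The last assertion is the attainment statement of Theorem 2(a) with $k=d+1$. ∎

### Proof of Theorem 4

If $g\in\mathcal G_w$, then $|g(y)-g(y')|\le|A_w(y)-A_w(y')|$, so $Eg(V)^2\le\sigma_w^2$. Also $V_j=\Lambda(Z_j)$, where $\Lambda=-\log(1-\Phi)$ satisfies $0<\Lambda'(z)\le1+|z|$.

For $g_j\in\mathcal G_w$, expand in orthonormal Hermite polynomials:

$$
\sigma_w^{-1}g_j(V_j)=\sum_{q\ge1}c_{jq}H_q(Z_j),\qquad\sum_qc_{jq}^2\le1,\qquad\sum_qq\,c_{jq}^2\le C_w. \tag{8}
$$

The last sum equals $\sigma_w^{-2}E\{(g_j\circ\Lambda)'(Z_j)^2\}$, so we may take $C_w=\sigma_w^{-2}\|w\|_\infty^2E(1+|Z_1|)^2$.

We have $E\{H_q(Z_i)H_r(Z_j)\}=I(q=r)\Sigma_{ij}^q$. The entrywise power $\Sigma^{\circ q}$ has norm at most $\lambda$. This is because $\lambda I_p-\Sigma^{\circ q}=(\lambda I_p-\Sigma)\circ\Sigma^{\circ(q-1)}$ is positive semidefinite by the Schur product theorem. Thus, for a unit vector $a\in[0,\infty)^p$, the variable

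$$
R=\frac{1}{\sigma_w\sqrt\lambda}\sum_ja_jg_j(V_j)
$$

has orthogonal components $R_q=\lambda^{-1/2}\sum_ja_jc_{jq}H_q(Z_j)$ with $ER_q^2\le\sum_ja_j^2c_{jq}^2$. By (8),

$$
ER=0,\qquad ER^2\le1,\qquad\sum_{q>Q}ER_q^2\le C_w/Q\quad(Q\ge1). \tag{9}
$$

Moreover, (3) and (4) imply

$$
a^T\xi^w\le\sigma_w\sqrt\lambda\,\sup_{g_1,\ldots,g_p}ER_+ . \tag{10}
$$

Since $ER_+=E|R|/2\le1/2$, taking $a$ proportional to $\xi^w$ proves (a).

For (b), we use Theorem 6.3.1 of Nourdin and Peccati (2012). It concerns a sequence of centered square-integrable Gaussian functionals whose $q$th Wiener chaos components have kernels $f_q$. The sequence converges in distribution to $N(0,v)$ under three conditions:

1. The variance of the $q$th component tends to a limit $v_q$ for each $q$, and $v=\sum_qv_q<\infty$.
2. The contractions satisfy $\|f_q\otimes_rf_q\|\to0$ for $1\le r<q$.
3. The total variance of the components of order above $Q$ tends to zero as $Q\to\infty$, uniformly along the sequence.

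Suppose (b) fails for some $\varepsilon$. Apply (10) with $a_j=k^{-1/2}$ on the $k$ leading covariates and $a_j=0$ elsewhere. We obtain a sequence of variables $R$ with $\lambda/k\to0$ and $ER_+>(1+\varepsilon)/\sqrt{2\pi}$. By (9), conditions 1 and 3 hold along a subsequence, with $v\le1$.

To check condition 2, represent these $k$ normal scores by unit vectors $e_j$ with $\langle e_i,e_j\rangle=\Sigma_{ij}$. Then $f_q=(q!\,k\lambda)^{-1/2}\sum_jc_{jq}e_j^{\otimes q}$. Define $k\times k$ matrices by $A_{ij}=c_{iq}c_{jq}\Sigma_{ij}^r$ and $B_{ij}=\Sigma_{ij}^{q-r}$. Both are positive semidefinite with norm at most $\lambda$, and $\operatorname{tr}B=k$. Therefore

$$
\|f_q\otimes_rf_q\|^2=\frac{\operatorname{tr}(ABAB)}{(q!\,k\lambda)^2}\le\frac{\lambda^3k}{(k\lambda)^2}=\frac\lambda k\to0.
$$

So $R$ converges in distribution to $N(0,v)$ along the subsequence. The bound $ER^2\le1$ gives uniform integrability, whence $ER_+\to\sqrt{v/(2\pi)}\le1/\sqrt{2\pi}$. This contradiction proves the bound in (b).

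For sharpness, take $l$ independent covariates and repeat each $\lambda$ times, so that $k=p=\lambda l$. Construct $T$ as in the proof of Theorem 1, with $s=1$ and

$$
m=I(U_l>0),\qquad U_l=\sum_{i\le l}\{A_w(V_i)-EA_w(V)\}.
$$

Since $A_w$ is nondecreasing, all the functions $K_j$ are nonnegative. By (3), (4) and symmetry, every index equals $E(U_l)_+/l$. By the central limit theorem and uniform integrability, this is asymptotic to $\sigma_w/\sqrt{2\pi l}=\sigma_w\sqrt{\lambda/(2\pi k)}$ as $l\to\infty$. ∎
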